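# Convex Tensor Completion with the Ring Nuclear Norm Is BQP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nuclear norm methods for matrix completion scale because their iterates are "sparse plus low-rank", so the full matrix is never formed. The same holds for tensors under the latent nuclear norm. The tensor ring nuclear norm instead adds up the nuclear norms of the unfoldings along all cyclic windows of $l$ out of $D$ modes, and its existing solvers take time exponential in $D$. We determine when this is avoidable. Imputing one entry of the solution, at inverse polynomial tolerance, is complete for quantum polynomial time. It is already complete for $l=2$, with an explicit list of observed values in $[-1,1]$ as input. At exponentially small tolerance it is PSPACE-complete for every fixed $l\ge2$. We also give a classical algorithm with running time $N^{O(D/l)}$, where $N$ bounds the input size and the inverse tolerance. This is polynomial for the balanced windows used in practice. For $l\ge 2$, the exponent $D/l$ is optimal up to a constant factor among algorithms with sparse plus low-rank output.

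**Index Terms.** Tensor Completion, Nuclear Norm, Tensor Ring, Computational Complexity, Quantum Algorithms

## 1 Introduction

Partially observed arrays arise in recommender systems, relational data and image processing. The array is often far larger than the set of observed entries, so a scalable method has to work without forming it.

For matrices, Soft-Impute [1] achieves this by keeping the matrix to be thresholded in "sparse plus low-rank" form. Yao and Kwok [2] showed that this form survives acceleration, and carried it over to tensors with the latent nuclear norm. In that model the tensor is a sum of components, each penalized on one unfolding.

A more common model penalizes several unfoldings of the same tensor [3], [4]. Arrange the $D$ modes on a cycle, and let $S_k=\{k,\dots,k+l-1\}$ be the $k$th *window* of length $l$. Completion with the *ring nuclear norm* [5]–[7] is the convex program

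$$
\min_X\; F(X)\equiv\frac12\|P_\Omega(X-O)\|_F^2+\lambda\sum_{k=1}^D\|X_{\langle S_k\rangle}\|_* . \tag{1}
$$

Here $\Omega$ is the set of observed positions, $P_\Omega$ sets all other entries to zero, and $X_{\langle S\rangle}$ is the unfolding whose rows are indexed by the modes in $S$. Lengths $l$ and $D-l$ give the same norm, so we assume $l\le D/2$. The case $l=1$ is the overlapped nuclear norm. The balanced choice $l=\lfloor D/2\rfloor$ is the usual one for high-order data.

Existing solvers store the full tensor. With balanced windows and modes of size $I_0$, one ADMM iteration takes $O(DI_0^{3D/2})$ time [7]. Since (1) is convex and its data are sparse, one may hope for an analogue of Soft-Impute whose cost is polynomial in $D$ and $|\Omega|$.

In this paper we show that the answer is governed by the ratio $D/l$. Let $N$ bound the size of the input and the inverse tolerance (Section 3.1).

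1. **Completion simulates quantum circuits.** For every $l\ge2$ and every quantum circuit, polynomially many observations force a subtensor of the solution to approximate the output state of the circuit (Theorem 3.2). Hence (1) has no classical polynomial-time solver unless BQP = BPP.
2. **A quantum computer suffices.** For all $D$ and $l$, entries of an approximate solution can be computed in quantum time $N^{O(1)}$. The problem is therefore BQP-complete. At exponentially small tolerance it is PSPACE-complete for each fixed $l\ge 2$ (Theorem 5.4).
3. **Wide windows are classically tractable.** A sparse plus low-rank algorithm runs in time $N^{O(D/l)}$ (Theorem 4.3). This is polynomial for balanced windows. For outputs of this form the exponent is optimal, with no complexity assumption (Theorem 3.4).

The quantum speedup proposed for low-rank recommendation [8] assumed a special data structure, and was later matched classically up to polynomial factors [9]. For (1) the input is an ordinary list of numbers, and matching the speedup would mean simulating all of quantum computation.

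These are worst-case results. The hard instances use designed observation patterns rather than random ones, and our polynomials have large degree. The algorithms solve (1) in the sense of the usual ADMM tolerance (Definition 3.1). The lower bounds hold both for that notion and for error in objective value. Proofs are collected in Appendix A.

**Notation.** Tensors lie in $\mathbb R^{I_1\times\dots\times I_D}$, and $e_x$ is the unit tensor at position $x$. The Frobenius, spectral and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. We write $X_{\langle k\rangle}$ for $X_{\langle S_k\rangle}$, and $[k]$ for $\{1,\dots,k\}$. An *arc* is a set of cyclically consecutive modes. A matrix on the modes in $S$ acts on a tensor by multiplying $X_{\langle S\rangle}$ from the left. The first term of (1) is $f(X)$, $X^*$ is a fixed minimizer, and $F^*=F(X^*)$.

## 2 Related Work

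### 2.1 Nuclear Norms of Unfoldings

Let $\mathrm{SVT}^k_\mu(X)$ be the tensor obtained by replacing each singular value $\sigma$ of $X_{\langle k\rangle}$ with $\max(\sigma-\mu,0)$. It attains the minimum in

$$
\phi_k(X)=\min_Y\;\|Y_{\langle k\rangle}\|_*+\frac1{2\mu}\|X-Y\|_F^2 \tag{2}
$$

(see [10]). As a Moreau envelope, $\phi_k$ is convex, and its gradient $(X-\mathrm{SVT}^k_\mu(X))/\mu$ is $1/\mu$-Lipschitz.

Latent norms such as the one in [2] are tractable for any list of unfoldings. Each component can be set to zero outside the rows and columns of its unfolding that contain observations, which leaves a semidefinite program of polynomial size. This reduction fails for (1).

For the tensor train nuclear norm, Imaizumi et al. [11] obtain polynomial cost per iteration by giving up global convergence. Krämer [12] runs reweighted least squares in tree format for hierarchical families of unfoldings. The windows in (1) are not hierarchical when $l\ge2$. The tensor nuclear norm is NP-hard to evaluate already at order three [13]. The hardness found here is of another kind, since (1) is solvable in polynomial time at every fixed order.

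### 2.2 Tensor Trains

A tensor has *train rank* at most $R$ if every $X_{\langle[k]\rangle}$ has rank at most $R$. It can then be stored in $O(R^2\sum_d I_d)$ numbers. Sums, inner products, entries and truncated SVDs of the $X_{\langle[k]\rangle}$ are computable in time polynomial in this size [14].

**Proposition 2.1 ([14]).** *If every $X_{\langle[k]\rangle}$ is within Frobenius distance $\xi$ of a matrix of rank at most $R$, then $X$ is within $\sqrt D\,\xi$ of a tensor of train rank at most $R$.*

### 2.3 Quantum Computation

BQP and BPP denote bounded-error quantum and classical polynomial time, as classes of promise problems. A *circuit* is a product $U$ of rational orthogonal two-qubit gates. Its description length is $|U|$, and $e_0$ is the all-zero input. Such gates are universal [15]. Running an amplified computation, copying its answer and undoing it turns the acceptance probability into an amplitude, which gives the following standard fact.

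**Proposition 2.2.** *Given a circuit $U$ and a bit string $z$, it is BQP-hard to distinguish $(Ue_0)_z\ge0.9$ from $(Ue_0)_z\le0.1$.*

Call an operator on tensors *accessible* if it has a block-encoding with normalization $N^{O(1)}$ that can be constructed, to any accuracy $N^{-O(1)}$, in time $N^{O(1)}$. A block-encoding is a quantum circuit whose top-left block is the operator divided by the normalization.

**Proposition 2.3 ([16]–[18]).**

1. *If $a,b$ are unit vectors on an arc, given as tensor trains of rank $N^{O(1)}$, then $ab^\top$ is accessible.*
2. *The following operations, nested to constant depth, preserve accessibility: linear combinations with $N^{O(1)}$ terms and coefficients of size $N^{O(1)}$; products of two operators; and inversion of an operator $M\succeq N^{-O(1)}I$.*
3. *Any entry of an accessible operator can be estimated to accuracy $N^{-O(1)}$ in quantum time $N^{O(1)}$, with failure probability $2^{-N}$.*

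Inverting a succinctly described sparse matrix is BQP-complete at polynomial condition number [17], and captures PSPACE at exponential condition number [19]. Our hardness proofs embed such inversions in (1). They use Kitaev's history states [20], with a moving head as in [21].

## 3 Hardness of Ring Completion

### 3.1 Problem Model

An instance consists of $l$, the mode sizes in unary, the observed positions with their rational values, a rational $\lambda>0$ and a rational tolerance $\epsilon\in(0,1]$. Its *size* $N$ is the least integer that bounds its bit length and each of

$$
D,\quad I_d,\quad |\Omega|,\quad \max_{x\in\Omega}|O_x|,\quad \lambda,\quad 1/\lambda,\quad 1/\epsilon .
$$

Polynomial time means time $N^{O(1)}$ unless stated otherwise.

ADMM solves (1) by keeping one copy of $X$ for each window. We use the standard notion of approximate solution for that formulation.

**Definition 3.1.** $X$ is an *$\epsilon$-solution* if there are tensors $Y^1,\dots,Y^D$ with $\|Y^k-X\|_F\le\epsilon$ and
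$$f(X)+\lambda\sum_k\|Y^k_{\langle k\rangle}\|_*\le F^*+\epsilon .$$

Every $X$ with $F(X)\le F^*+\epsilon$ is an $\epsilon$-solution. Conversely, an $\epsilon$-solution has $F(X)\le F^*+(1+\lambda DN^{l/2})\epsilon$, because each unfolding has at most $N^l$ rows. For fixed $l$ the two notions are thus polynomially equivalent.

**Definition 3.2.** In the problem IMPUTE, we are given an instance and a position $y$. Either every $\epsilon$-solution has $X_y\ge2/3$, or every $\epsilon$-solution has $X_y\le1/3$. The task is to decide which.

### 3.2 Completion as a Linear Solver

Suppose that an unfolding consists of a large observed block $C$ and unobserved columns $Z$. To second order,
$$\|[C,Z]\|_*\approx\|C\|_*+\tfrac12\langle Z,(CC^\top)^{-1/2}Z\rangle .$$
Observed data can therefore impose any positive definite quadratic penalty on a window.

The difficulty is that all windows unfold the same tensor, so a block planted for one window is also seen by the others. We pad each block with labels, which send it to rows and columns of its own in every other unfolding.

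Let $\Sigma_1,\dots,\Sigma_D$ be finite alphabets. Write $\Sigma_S=\prod_{d\in S}\Sigma_d$, $\Sigma=\Sigma_{[D]}$ and $q=\max_k|\Sigma_{S_k}|$.

**Proposition 3.1.** *Let $2l<D$, $x\in\Sigma$ and $\delta\in(0,1)$. Let $H_k$ be a rational symmetric matrix on $\mathbb R^{\Sigma_{S_k}}$ with $I\preceq H_k\preceq\Gamma I$, and put*
$$H=\sum_kH_k,\qquad Z^*=\frac{H^{-1}e_x}{\langle e_x,H^{-1}e_x\rangle}.$$
*One can construct an instance of (1), with $\Sigma$ among its positions, such that every $\epsilon$-solution satisfies $\|X|_\Sigma-Z^*\|_F\le\delta$. There are two versions.*

1. *The construction time is polynomial in $D$, $q$ and the bit lengths of the $H_k$, $\Gamma$ and $\delta$.*
2. *All observed values lie in $[-1,1]$. The construction time and $N$ are polynomial in the same quantities and in $\Gamma$ and $1/\delta$.*

### 3.3 Simulating Circuits

About $D/l$ modes can serve as registers, so that consecutive registers share a window and no window contains more than two. Taking $H$ to be a propagation Hamiltonian on these registers gives the following.

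**Theorem 3.2.** *Let $l\ge2$ and $n=\lfloor D/l\rfloor\ge3$. Let $U$ be a circuit on $nb$ qubits, and let $\delta\in(0,1)$. One can construct an instance with observed values in $[-1,1]$, whose size and construction time are $(2^bD|U|/\delta)^{O(1)}$, with the following property. In every $\epsilon$-solution, a specified subtensor with $n$ modes of size $2^b$ is within Frobenius distance $\delta$ of $Ue_0$.*

**Theorem 3.3.** *Fix $l\ge2$.*

1. *IMPUTE with windows of length $l$ is BQP-hard, even with observed values in $[-1,1]$.*
2. *It is PSPACE-hard if time is measured against the bit length alone.*
3. *Fix also $D\ge3l$. A classical algorithm with running time $N^a$, where $a\ge 1$, would solve the problem in Proposition 2.2 for $v$ qubits in time $2^{O(avl/D)}(D|U|)^{O(a)}$.*

By part 3, a classical exponent $o(D/l)$ would simulate polynomial-size circuits on $v$ qubits in time $O(2^{cv})$ for every $c>0$.

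### 3.4 Limits of the Sparse Plus Low-Rank Structure

Applying Theorem 3.2 to a highly entangled state gives an unconditional bound.

**Theorem 3.4.** *There is a constant $c>0$ with the following property. For all $l\ge2$ and $D\ge3l$, there are an index $k$ and instances of arbitrarily large size $N$ for which every decomposition $X=X^{\rm lr}+X^{\rm sp}$ of every $\epsilon$-solution satisfies*
$$\operatorname{rank}\big(X^{\rm lr}_{\langle[k]\rangle}\big)+\operatorname{nnz}(X^{\rm sp})\ge N^{cD/l}.$$

Here $\operatorname{nnz}$ counts nonzero entries. The rank in the theorem is at most the train rank, the CP rank, and the square of the ring rank. For narrow windows, minimizing the ring nuclear norm can thus produce a tensor of exponentially large ring rank.

## 4 A Classical Algorithm

In this section and the next, $\beta=N^4$ and $\mu=N^{-7}$. Since $F^*\le F(0)\le N^3/2$, we have
$$\|X^*\|_F\le\|X^*_{\langle k\rangle}\|_*\le\beta\quad\text{for all }k. \tag{3}$$

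### 4.1 Smoothing the Objective

Using (2), let $F_\mu=f+\lambda\sum_k\phi_k$. This function is convex and at most $F$. Its gradient is $L$-Lipschitz with $L=1+\lambda D/\mu$.

**Lemma 4.1.** *If $F_\mu(X)\le F^*+\epsilon$, then $X$ is an $\epsilon$-solution.*

### 4.2 Low Rank from Crossing Windows

The bound (3) controls only windows, whereas a tensor train needs low rank on every prefix $[k]$. Two crossing windows, however, also control the arc in which they differ. For exact ranks this is an inequality of Cadney, Huber, Linden and Winter [22]. We need a version that tolerates approximation.

**Proposition 4.2.** *For every integer $r\ge1$ and every arc $A$ with $|A|\le l$, there is an orthogonal projector $\Pi$ on the modes in $A$, of rank at most $r^3$, such that*
$$\|X^*-\Pi X^*\|_F\le3\beta/\sqrt r .$$
*Consequently, $X^*$ is within $3D^{3/2}\beta/\sqrt r$ of a tensor of train rank at most $r^{3\lceil D/l\rceil}$.*

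### 4.3 The Proposed Algorithm

A gradient step on $F_\mu$ averages the filled-in tensor of Soft-Impute with $D$ thresholded copies of the iterate. The result is sparse plus low-rank, and we round it back to a tensor train.

**Algorithm 1** (classical; $T$ and $\tau$ are given in Appendix A.7).

1. Set $X_1=0$.
2. For $t=1,\dots,T$:
   - Set $Z_t=\frac1L\big[X_t+P_\Omega(O-X_t)+\frac\lambda\mu\sum_k\mathrm{SVT}^k_\mu(X_t)\big]$.
   - Starting from $Z_t$, for $k=1,\dots,D-1$, discard the singular components of the $[k]$-unfolding with singular value at most $\tau$. Call the result $X_{t+1}$.
3. Return the $Z_t$ with the smallest value of $F_\mu$.

### 4.4 Convergence and Time Complexity

Rounding may change an iterate considerably. As in analyses of hard thresholding with a relaxed rank [23], it is enough that rounding barely increases the distance to a low-rank target. We count arithmetic operations, and charge cubic cost for the SVD of an explicit matrix.

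**Theorem 4.3.** *Algorithm 1 returns an $\epsilon$-solution in tensor train format in $N^{O(D/l)}$ operations. In particular, it takes $N^{O(1)}$ operations for balanced windows.*

## 5 A Quantum Algorithm

### 5.1 Eliminating the Tensor

By Theorem 3.4, the solution need not have a small low-rank representation. We store one weight matrix per window instead, using the variational form of the nuclear norm [24]. Let $\mathcal W$ be the set of tuples $W=(W_1,\dots,W_D)$ in which $W_k\succeq0$ acts on the modes in $S_k$ and $\operatorname{tr}W_k\le\beta$. Put $H_k=(W_k+\mu I)^{-1}$, $H=\sum_kH_k$, and

$$
J(W)=\frac\lambda2\sum_k\operatorname{tr}W_k+\min_X\Big[f(X)+\frac\lambda2\langle X,HX\rangle\Big]. \tag{4}
$$

The inner minimizer is $X(W)=(P_\Omega+\lambda H)^{-1}P_\Omega O$. Let $G^k=H_kX(W)$.

Let $\sigma_i,u_i$ be the singular values and left singular vectors of $X^*_{\langle k\rangle}$. The analysis compares $W$ with the tuple
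$$W_k^*=\sum_{\sigma_i>\mu}(\sigma_i-\mu)u_iu_i^\top ,$$
which lies in $\mathcal W$ by (3).

**Proposition 5.1.**

1. *$F_\mu(X(W))\le J(W)$ for all $W\in\mathcal W$, and $J(W^*)\le F^*$.*
2. *$J$ is convex, and $\nabla_kJ=\frac\lambda2\big(I-G^k_{\langle k\rangle}(G^k_{\langle k\rangle})^\top\big)$.*
3. *There is an explicit $\Lambda=N^{O(1)}$, with $\Lambda\ge1$, that bounds $\|G^k\|_F$ and the first two derivatives of $s\mapsto J((1-s)W+sW')$ for all $W,W'\in\mathcal W$ and $s\in[0,1]$.*

### 5.2 Approximating the Leading Singular Vector

A Frank–Wolfe step on $J$ [25] needs the leading left singular vector of $G^k_{\langle k\rangle}$, which can be exponentially long. It suffices, however, to compete with the eigenvectors of $W_k^*$. These are compressible by Proposition 4.2. We find a competitor by sweeping along the window, following sequential tomography [26] and its use for agnostic learning of matrix product states [27].

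**Proposition 5.2.** *Let $W\in\mathcal W$, with each $W_k$ given as a nonnegative combination of $N^{O(1)}$ matrices $vv^\top$ for unit tensor trains $v$ of rank $N^{O(1)}$. Let $\eta\ge N^{-O(1)}$. In quantum time $N^{O(1)}$, with exponentially small failure probability, one can find a unit tensor train $v_k$ such that*
$$\|v_k^\top G^k_{\langle k\rangle}\|^2\ge\|u_i^\top G^k_{\langle k\rangle}\|^2-\eta\quad\text{whenever }\sigma_i>\mu ,$$
*and estimate the left-hand side to within $\eta$. The rank of $v_k$ is at most $(N/\eta)^{O(1)}$, independently of $W$.*

### 5.3 The Proposed Algorithm

**Algorithm 2** (quantum).

1. Set $W=0$, $\gamma=\epsilon/(2\Lambda)$ and $\eta=\epsilon/(4\lambda\beta D)$.
2. Repeat $\lceil\gamma^{-1}\ln(2N^4)\rceil$ times:
   - For each $k$, compute $v_k$ and the estimate in Proposition 5.2.
   - Set $\hat W_k=\beta v_kv_k^\top$ if the estimate is at least $1$, and $\hat W_k=0$ otherwise.
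   - Set $W\leftarrow(1-\gamma)W+\gamma\hat W$.
3. Return $W$.

The weights are stored classically between iterations, so the quantum subroutines do not nest.

**Theorem 5.3.** *For all $D$ and $l$, Algorithm 2 runs in quantum time $N^{O(1)}$. With high probability, $X(W)$ is an $\epsilon$-solution. Given $W$, any entry of $X(W)$ can be estimated to accuracy $N^{-O(1)}$ in quantum time $N^{O(1)}$.*

**Theorem 5.4.** *IMPUTE is BQP-complete, both when $l$ is part of the input and for each fixed $l\ge2$. If time is measured against the bit length alone, it is PSPACE-complete for each fixed $l\ge2$.*

The condition $l\ge2$ is needed. For $l=1$, $H$ is a Kronecker sum, so $H^{-1}=\int_0^\infty e^{-sH_1}\otimes\dots\otimes e^{-sH_D}\,ds$ [28]. The spectrum of $H$ lies between $N^{-O(1)}$ and $N^{O(1)}$, so a Riemann sum with $N^{O(1)}$ terms is accurate enough. Moreover, $X(W)=(\lambda H)^{-1}w$, where $w$ is supported on $\Omega$ and solves $w+P_\Omega(\lambda H)^{-1}w=P_\Omega O$. Hence $X(W)$ is close to a sum of $N^{O(1)}$ rank-one tensors, and Algorithm 2 can be run classically.

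Table 1 compares the algorithms.

**Table 1.** Cost of solving (1). Modes have size $I_0$.

| algorithm | windows | representation | time |
|---|---|---|---|
| ADMM [7] | balanced | full tensor | $O(DI_0^{3D/2})$ per iteration |
| Algorithm 1 | balanced | tensor train | $N^{O(1)}$ in total |
| Algorithm 1 | any | tensor train | $N^{O(D/l)}$ in total |
| Algorithm 2 (quantum) | any | weights $W$ | $N^{O(1)}$ in total |

## 6 Conclusion

Tensor completion with the ring nuclear norm has exactly the power of quantum polynomial time. A sparse plus low-rank method solves it in time $N^{O(D/l)}$, and for $l\ge2$ this exponent cannot be improved for outputs of that form. Balanced windows are therefore classically tractable, while narrow windows are not unless BQP = BPP.

Two questions remain open. For unbounded $l$, our algorithms meet Definition 3.1, and we do not know whether $F(X)\le F^*+\epsilon$ can be reached in the same time. We also do not know whether hardness persists at constant relative error in the objective.

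## Appendix A: Proofs

### A.1 Proposition 3.1

**The instance.** Let $\alpha=\lceil4D\Gamma^2/\delta\rceil$. For version 1, take $C_k=\alpha H_k^{-1}$. For version 2, let $C_k$ consist of $\alpha^2$ copies of $H_k^{-1}$ side by side. Its entries lie in $[-1,1]$ because $0\prec H_k^{-1}\preceq I$. In both cases $C_kC_k^\top=\alpha^2H_k^{-2}$.

A *label of type $k$* is a pair $(k,j)$, where $j$ is a column index of $C_k$. The indices of mode $d$ are the symbols in $\Sigma_d$ together with all labels.

For $i\in\Sigma_{S_k}$, let $\pi(k,i,j)$ be the position that reads $i$ on $S_k$ and $(k,j)$ on every other mode. Let $G$ be the tensor equal to $(C_k)_{ij}$ at $\pi(k,i,j)$ and to zero elsewhere. Let $\mathcal R_{h,k}$ be the set of positions in the smallest submatrix of the $S_h$-unfolding that contains all $\pi(k,\cdot,\cdot)$. Define
$$\Omega=\{x\}\cup\bigcup_{h,k}\mathcal R_{h,k},\qquad O=G+e_x .$$
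If each $C_k$ has at most $p$ columns, then $m=|\Omega|\le1+(Dqp)^2$. Finally, set
$$\theta=\frac{\delta^2}{16},\qquad K=D\sqrt m,\qquad \lambda=\frac{\theta}{6\alpha K^2},\qquad \epsilon=\lambda^2 .$$
The claimed size bounds follow from these choices.

**Block structure.** Fix $h$. As $2l<D$, some mode lies outside $S_h\cup S_k$. Hence every column index of $\mathcal R_{h,k}$ contains a label of type $k$, and no label of another type. In particular, $\Omega\cap\Sigma=\{x\}$. For $k\ne h$ we have $S_h\not\subseteq S_k$, so the same holds for every row index. The rows of $\mathcal R_{h,h}$ are exactly $\Sigma_{S_h}$.

Enlarge $\mathcal R_{h,h}$ by the label-free columns. We now have $D$ blocks with pairwise disjoint row sets and pairwise disjoint column sets. Let $\nu_h(X)$ be the sum of the nuclear norms of these blocks of $X_{\langle h\rangle}$. Then:

- By the pinching inequality, $\nu_h(X)\le\|X_{\langle h\rangle}\|_*$. Equality holds for $X=G+Z$ with $Z$ supported on $\Sigma$, since this tensor vanishes outside the blocks.
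- The blocks have at most $m$ rows in total, so the seminorm $\nu_h$ is $\sqrt m$-Lipschitz.

Suppose that $X$ agrees with $O$ on $\Omega$, and let $Z=X|_\Sigma$. Block $h$ is then $[C_h,Z_{\langle h\rangle}]$, and the other blocks are those of $G$. With $\nu=\sum_h\nu_h$, this gives $\nu(X)=\nu(G)+\Xi(Z)$, where
$$\Xi(Z)=\sum_h\Big[\operatorname{tr}\big(\alpha^2H_h^{-2}+Z_{\langle h\rangle}Z_{\langle h\rangle}^\top\big)^{1/2}-\operatorname{tr}\big(\alpha H_h^{-1}\big)\Big].$$

**Comparison with a quadratic.** Let $E(Z)=\langle Z,HZ\rangle$, so that $E(Z)\ge\|Z\|_F^2$. With $P=Z_{\langle h\rangle}Z_{\langle h\rangle}^\top$, the $h$th term of $\Xi$ equals
$$\frac12\int_0^1\operatorname{tr}\big[(\alpha^2H_h^{-2}+sP)^{-1/2}P\big]\,ds .$$
We have $0\preceq P\preceq\Gamma^2E(Z)H_h^{-2}$, and $t\mapsto t^{-1/2}$ is operator decreasing. Therefore
$$\frac{E(Z)}{2\sqrt{\alpha^2+\Gamma^2E(Z)}}\le\Xi(Z)\le\frac{E(Z)}{2\alpha}. \tag{5}$$

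Let $E^*=E(Z^*)$. Since $HZ^*$ is a multiple of $e_x$, every $Z$ with $Z_x=1$ satisfies
$$E(Z)=E^*+E(Z-Z^*). \tag{6}$$
In particular, $E^*\le E(e_x)\le D\Gamma$. Evaluating $F$ at $G+Z^*$ gives $F^*\le\lambda\nu(G)+\lambda E^*/(2\alpha)$.

**Approximate solutions.** Let $X$ be an $\epsilon$-solution. Put $\rho=\|P_\Omega(X-O)\|_F$, $X'=X-P_\Omega(X-O)$ and $Z=X'|_\Sigma$. Then $Z_x=1$. Each copy $Y^h$ is within $\rho+\epsilon$ of $X'$, so
$$\sum_h\|Y^h_{\langle h\rangle}\|_*\ge\sum_h\nu_h(Y^h)\ge\nu(G)+\Xi(Z)-K(\rho+\epsilon).$$
Insert this into Definition 3.1, and use $\lambda K\le1$ and $\lambda K\rho\le\rho^2/4+\lambda^2K^2$. This yields
$$\frac{\rho^2}{4\lambda}+\Xi(Z)\le\frac{E^*}{2\alpha}+\lambda(K^2+2)\le\frac{E^*+\theta}{2\alpha}. \tag{7}$$
As $\Xi\ge0$ and $\alpha\ge E^*+\theta$, we get $\rho^2\le2\lambda\le\theta$.

By (5) and (7), $\chi(E(Z))\le E^*+\theta$, where $\chi(t)=t/\sqrt{1+\Gamma^2t/\alpha^2}$ is increasing. At $t=E^*+4\theta\le2D\Gamma$,
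$$\chi(t)\ge t-\frac{\Gamma^2t^2}{2\alpha^2}\ge t-2\theta>E^*+\theta .$$
Hence $E(Z)\le E^*+4\theta$, and (6) gives $\|Z-Z^*\|_F\le\delta/2$. Finally, $\|X|_\Sigma-Z\|_F\le\rho\le\delta/4$. ∎

### A.2 Theorem 3.2

We may assume that $1/\delta$ is an integer. Register $j\in[n]$ is mode $1+(j-1)(l-1)$. Registers $j$ and $j+1$ lie in a common window. All cyclic gaps between registers are at least $l-1$, so no window contains three of them.

Assign $b$ qubits to each register. We rewrite the circuit as $U=V_T\cdots V_1$ along a walk $j_0,\dots,j_T$ with $|j_t-j_{t-1}|=1$, where the orthogonal matrix $V_t$ acts on registers $j_{t-1}$ and $j_t$. Each gate of $U$ takes $O(n)$ steps: identity steps move the walk, and swaps carry one register next to another and back.

Each register has the alphabet $\{0,1\}^b\times\{\circ,0,\dots,T\}$. Its two components are the *data* and the *clock*. Every other mode has a one-letter alphabet, so $q\le4^b(T+2)^2$.

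Call a position *legal at time $t$* if the clock of register $j_t$ reads $t$ and all other clocks read $\circ$. Let $x$ be the legal position at time $0$ with all-zero data. The subtensor in the theorem consists of the legal positions at time $T$.

For a vector $\xi$ on registers $j_{t-1},j_t$, let $\xi(c,c')$ be its part with clock values $c,c'$. Define
$$B_t\xi=\xi(\circ,t)-V_t\,\xi(t-1,\circ),\qquad h_t=B_t^\top B_t .$$
Then $0\preceq h_t\preceq2I$. Assign $h_t$ to a window containing both registers. Let $\kappa=4(T+1)^2/\delta^2$, and let $H_k$ be $I$ plus $D\kappa$ times the sum of the terms assigned to window $k$. Thus $H=D(I+\kappa\sum_th_t)$, and we may take $\Gamma=1+2D\kappa T$.

The term $h_t$ preserves the span of the legal positions at times $t-1$ and $t$, and annihilates the other legal positions. Hence $Z^*$, a multiple of $H^{-1}e_x$, is supported on legal positions.

For a tensor $Z$ with this support, write its part at time $t$ as $V_t\cdots V_1\varphi_t$. Then
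$$E(Z)/D=\sum_{t=0}^T\|\varphi_t\|^2+\kappa\sum_{t=1}^T\|\varphi_t-\varphi_{t-1}\|^2 .$$
By (6), $Z^*$ minimizes this subject to $\langle e_0,\varphi_0\rangle=1$. The coordinates decouple, so $\varphi_t=g_te_0$ with $g_0=1$. Comparing with $g\equiv1$ gives $\kappa\sum_t(g_t-g_{t-1})^2\le T+1$. By Cauchy–Schwarz, $|g_T-1|\le\delta/2$.

The part of $Z^*$ at time $T$ is $g_TUe_0$. Version 2 of Proposition 3.1, with accuracy $\delta/2$, completes the proof. ∎

### A.3 Theorem 3.3

For part 1, apply Theorem 3.2 with $b=1$, $D=nl$ and $\delta=0.1$ to the circuit in Proposition 2.2. Let $y$ be the position corresponding to $z$. Then $X_y\ge0.8$ in one case and $X_y\le0.2$ in the other. For part 3, do the same with the given $D$ and $b=\lceil v/n\rceil$.

For part 2, take a deterministic Turing machine that uses $n\ge3$ cells. We may assume that its head moves at every step, and that it has a single accepting configuration $y$, which has no successor. Let $D=nl$, and use the registers of Appendix A.2 as cells. Each holds a tape symbol and either a machine state or $\circ$. Let $x$ be the initial configuration.

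A transition changes a pattern $a$ with one head on two adjacent cells into a pattern $a'$. For each such pair of patterns, assign $(e_a-e_{a'})(e_a-e_{a'})^\top$ to a window containing the two cells. The sum $\mathcal L$ of these terms is the Laplacian of a multigraph on $\Sigma$.

Edges preserve the number of heads, and among strings with one head they join each configuration to its successor. Since the machine is deterministic, $x$ and $y$ are connected exactly when it accepts.

As before, set $H=D(I+\kappa\mathcal L)$, now with $\kappa=100|\Sigma|^2$. If the machine does not accept, then $Z^*_y=0$. If it accepts, comparison with the indicator of the component of $x$ gives $\kappa\langle Z^*,\mathcal LZ^*\rangle\le|\Sigma|$. Cauchy–Schwarz along a path from $x$ to $y$ then gives $|Z^*_y-1|^2\le|\Sigma|^2/\kappa=0.01$.

The number $\kappa$ has $O(n)$ bits. Version 1 of Proposition 3.1, with $\delta=0.1$, is therefore a polynomial-time reduction. ∎

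### A.4 Theorem 3.4

Let $n=\lfloor D/l\rfloor$ and $h=\lfloor n/2\rfloor\ge D/(4l)$. Take any even $b$ with $2^b\ge D$, and put $M=2^{bh}$.

Let $U$ apply Hadamard gates to the first $h$ registers, and then copy them to the next $h$ registers by controlled-NOT gates. The Hadamard gates are applied in pairs, which makes them rational. Across the cut after register $h$, the state $Ue_0$ is $M^{-1/2}$ times an $M\times M$ identity matrix, padded with zero columns.

Apply Theorem 3.2 with $\delta=1/2$, and let $k$ be the mode of register $h$. The instance has $2^b\le N\le2^{c'b}$ for an absolute constant $c'$.

Let $r$ and $s$ be the rank and the number of nonzeros in the statement. Delete the at most $s$ rows of the unfolded subtensor that meet the support of $X^{\rm sp}$. What remains has rank at most $r$. It is within $1/2$ of a matrix with at least $M-s$ singular values equal to $M^{-1/2}$. The Eckart–Young theorem gives $(M-s-r)/M\le1/4$. Hence
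$$r+s\ge\tfrac34M\ge\sqrt M\ge N^{D/(8c'l)}.\qquad∎$$

### A.5 Lemma 4.1

Take $Y^k=\mathrm{SVT}^k_\mu(X)$. The objective bound in Definition 3.1 follows from (2). All terms of $F_\mu$ are nonnegative, so
$$\|X-Y^k\|_F^2\le\frac{2\mu}{\lambda}(F^*+\epsilon)\le N^{-6}(N^3+2)\le N^{-2}\le\epsilon^2.\qquad∎$$

### A.6 Proposition 4.2

Write $X=X^*$. For any window, let $P$ project onto the leading $r$ left singular vectors of its unfolding, or onto all of them if there are fewer. By (3),
$$\|X-PX\|_F^2\le\sigma_{r+1}\beta\le\beta^2/r .$$
This settles the case $|A|=l$.

Let $|A|<l$. Let $B$ be the next $l-|A|$ modes, $C$ the following $|A|$ modes, and $E$ the remaining ones. These sets are disjoint because $2l\le D$. Both $A\cup B$ and $B\cup C$ are windows. Let $P=\sum_iu_iu_i^\top$ and $Q=\sum_jv_jv_j^\top$ be their projectors. Then
$$\|X-QPX\|_F\le2\beta/\sqrt r . \tag{8}$$

Write $PX=\sum_iu_i\otimes x_i$. Reshape $u_i$, $v_j$ and $x_i$ into matrices $U_i$, $V_j$ and $X_i$, indexed by $A\times B$, $B\times C$ and $C\times E$. We have $\|U_i\|_F=\|V_j\|_F=1$ and $\sum_i\|X_i\|_F\le\beta$.

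Let $\Pi$ project onto the eigenvectors of $\sum_iU_iU_i^\top$ with eigenvalue above $r^{-2}$. This matrix has trace at most $r$, so $\Pi$ has rank at most $r^3$. Also $\|(I-\Pi)U_i\|_{\rm op}\le1/r$ for every $i$. Since $\Pi$ and $Q$ act on disjoint modes,
$$\|(I-\Pi)QPX\|_F^2=\sum_j\Big\|\sum_i(I-\Pi)U_iV_jX_i\Big\|_F^2\le r\Big(\frac\beta r\Big)^2 .$$
Together with (8), this proves the first claim.

Any prefix $[k]$ is a disjoint union of at most $\lceil D/l\rceil$ arcs of length at most $l$. The product of their projectors has rank at most $r^{3\lceil D/l\rceil}$ and moves $X$ by at most $3D\beta/\sqrt r$. Proposition 2.1 gives the second claim. ∎

### A.7 Theorem 4.3

Set
$$\xi=\frac{\epsilon}{4LN^2},\qquad r=\Big\lceil\frac{9D^3\beta^2}{\xi^2}\Big\rceil,\qquad R_0=r^{3\lceil D/l\rceil},$$
$$T=\Big\lceil\frac{8L\beta^2}{\epsilon}\Big\rceil,\qquad \tau=\frac{\epsilon}{8LD\beta\sqrt{R_0}} .$$

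**A low-rank target.** Proposition 4.2 gives $\bar X$ of train rank at most $R_0$ with $\|\bar X-X^*\|_F\le\xi$. Thus $\|\bar X\|_F\le2\beta$ and $\|\bar X_{\langle[k]\rangle}\|_*\le2\beta\sqrt{R_0}$. As $F_\mu$ is nonnegative and $L$-smooth, $\|\nabla F_\mu(X^*)\|_F\le\sqrt{2LF^*}\le LN^2$. Hence
$$F_\mu(\bar X)\le F^*+LN^2\xi+L\xi^2/2\le F^*+\epsilon/2 .$$

**Convergence.** We have $Z_t=X_t-\nabla F_\mu(X_t)/L$. The basic inequality for a gradient step [29] gives
$$F_\mu(Z_t)-F_\mu(\bar X)\le\frac L2\big(\|X_t-\bar X\|_F^2-\|Z_t-\bar X\|_F^2\big). \tag{9}$$

A truncation replaces a tensor $Z$ by $Z-\Delta$, where $\Delta\perp Z-\Delta$ and $\|\Delta_{\langle[k]\rangle}\|_{\rm op}\le\tau$. It changes the squared distance to $\bar X$ by
$$2\langle\Delta,\bar X\rangle-\|\Delta\|_F^2\le4\tau\beta\sqrt{R_0}.$$
There are fewer than $D$ truncations per iteration. Averaging (9) over $t$ gives
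$$\min_tF_\mu(Z_t)-F_\mu(\bar X)\le\frac{2L\beta^2}{T}+2LD\tau\beta\sqrt{R_0}\le\frac\epsilon2 .$$
By Lemma 4.1, the output is an $\epsilon$-solution.

**Ranks.** Neither thresholding nor truncation increases the Frobenius norm. Hence $\|Z_t\|_F\le\|X_t\|_F+\|P_\Omega O\|_F\le TN^2$. After the $k$th truncation, the $[k]$-unfolding has rank at most $R=(TN^2/\tau)^2=N^{O(D/l)}$. A later truncation is a projection on modes beyond $k$, so it does not raise this rank.

**Cost.** Each window, or its complement, is an interval of $[D]$. Orthogonalizing the train from both ends writes
$$X_t=\sum_{a,b\le R}p_a\otimes M_{ab}\otimes p'_b .$$
Here $M_{ab}$ is a train on the interval, and $(p_a)$ and $(p'_b)$ are orthonormal trains on its two sides.

The squared nonzero singular values of the window's unfolding are the nonzero eigenvalues of the Gram matrix of the $M_{ab}$. Let $c$ be obtained by applying the function $s\mapsto\max(1-\mu/\sqrt s,0)$, with value $0$ at $s=0$, to this Gram matrix. Then
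$$\mathrm{SVT}^k_\mu(X_t)=\sum c_{ab,a'b'}\;p_a\otimes M_{a'b'}\otimes p'_b ,$$
a sum of at most $R^4$ trains. The sparse term is a sum of $|\Omega|$ rank-one tensors. Therefore $Z_t$, $F_\mu(Z_t)$ and $X_{t+1}$ are computable in $(NR)^{O(1)}$ operations. ∎

### A.8 Proposition 5.1

*Part 1.* For any $X$, let $G=H_kX$ and $Y=W_kG$. Then $X-Y=\mu G$. Writing $Y=W_k^{1/2}(W_k^{1/2}G)$ gives $\|Y_{\langle k\rangle}\|_*\le\frac12(\operatorname{tr}W_k+\langle G,W_kG\rangle)$. Since $\langle X,H_kX\rangle=\langle G,W_kG\rangle+\mu\|G\|_F^2$,
$$\phi_k(X)\le\tfrac12\big(\operatorname{tr}W_k+\langle X,H_kX\rangle\big).$$
Summing over $k$ at $X=X(W)$ proves the first claim. At $W=W^*$ and $X=X^*$, the right-hand side equals
$$\frac12\sum_i\Big(\max(\sigma_i-\mu,0)+\frac{\sigma_i^2}{\max(\sigma_i,\mu)}\Big)\le\sum_i\sigma_i .$$
Hence $J(W^*)\le F^*$.

*Part 2.* The matrix fractional function $\langle X,(W_k+\mu I)^{-1}X\rangle$ is jointly convex, and partial minimization preserves convexity. The gradient follows from $dH_k=-H_k(dW_k)H_k$ and the stationarity of $X(W)$.

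*Part 3.* With $o=P_\Omega O$ and $M=P_\Omega+\lambda H$,
$$J(W)=\frac\lambda2\sum_k\operatorname{tr}W_k+F(0)-\frac12\langle o,M^{-1}o\rangle. \tag{10}$$
On $\mathcal W$ we have $\|H_k\|_{\rm op}\le1/\mu$ and $\|M^{-1}\|_{\rm op}\le(\beta+\mu)/(\lambda D)$. This bounds $G^k=H_kM^{-1}o$.

Let $\Delta_k=W'_k-W_k$, so that $\|\Delta_k\|_{\rm op}\le\beta$ and $|\operatorname{tr}\Delta_k|\le\beta$. Along the segment,
$$\dot M=-\lambda\sum_kH_k\Delta_kH_k,\qquad \ddot M=2\lambda\sum_kH_k\Delta_kH_k\Delta_kH_k .$$
The first two derivatives of $M^{-1}$ are $-M^{-1}\dot MM^{-1}$ and $2M^{-1}\dot MM^{-1}\dot MM^{-1}-M^{-1}\ddot MM^{-1}$. Both have spectral norm $N^{O(1)}$, and $\|o\|_F\le N^2$. ∎

### A.9 Proposition 5.2

Write $G=G^k$, and keep $M$ and $o$ from (10).

**Available estimates.** By Proposition 2.3, the operators $W_h$, $H_h$, $P_\Omega=\sum_{x\in\Omega}e_xe_x^\top$ and $M^{-1}$ are accessible. Let $a,b$ be unit trains of rank $N^{O(1)}$ on an arc $A$. Then
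$$a^\top G_{\langle A\rangle}G_{\langle A\rangle}^\top b=\big\langle o,\;M^{-1}H_k\,(ab^\top)\,H_kM^{-1}o\big\rangle. \tag{11}$$
This is a combination of $|\Omega|^2$ entries of an accessible operator. It can therefore be estimated to any accuracy $N^{-O(1)}$.

**The sweep.** Let $d_1,\dots,d_l$ be the modes of $S_k$ in order, and let $A_j=\{d_1,\dots,d_j\}$. Fix $\omega>0$, to be chosen below. Starting from $K_0=\mathbb R$, we construct subspaces $K_j\subseteq K_{j-1}\otimes\mathbb R^{I_{d_j}}$.

Let $\Theta_j$ be the compression of $G_{\langle A_j\rangle}G_{\langle A_j\rangle}^\top$ to $K_{j-1}\otimes\mathbb R^{I_{d_j}}$. Using (11), compute a symmetric estimate with spectral error at most $\omega^2$. Let $K_j$ be spanned by the eigenvectors of the estimate with eigenvalue at least $2\omega^2$. Rounding errors in the eigendecomposition are absorbed in the estimation error.

The quadratic form of $\Theta_j$ is at least $\omega^2$ on unit vectors of $K_j$, and $\operatorname{tr}\Theta_j\le\Lambda^2$. Hence $\dim K_j\le\Lambda^2/\omega^2$. By nestedness, all basis vectors are trains of at most this rank.

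Let $v_k$ be a leading eigenvector of the estimate of $\Theta_l$. Then
$$\|v_k^\top G_{\langle k\rangle}\|^2\ge\|\Theta_l\|_{\rm op}-2\omega^2 . \tag{12}$$
If $K_{l-1}=0$, take any coordinate vector and read $\|\Theta_l\|_{\rm op}$ as $0$.

**Accuracy.** Let $P_j$ be the projector onto $K_j$, acting on tensors, with $P_0=I$. Put $E_j=(P_{j-1}-P_j)G$. The form of $\Theta_j$ is at most $3\omega^2$ on unit vectors orthogonal to $K_j$. Hence $\|(E_j)_{\langle A_j\rangle}\|_{\rm op}\le2\omega$. Also $\|E_j\|_F\le\Lambda$.

Let $u=u_i$ with $\sigma_i>\mu$, and let $\Pi$ be the projector of Proposition 4.2 for the arc $A_j$. Since $\sigma_iu$ is the image of a unit vector under $X^*_{\langle k\rangle}$,
$$\|u-\Pi u\|\le\frac{3\beta}{\mu\sqrt r}.$$
Let $w$ be any unit vector on the modes outside $S_k$. The $A_j$-unfolding of $(\Pi u)\otimes w$ has rank at most $r^3$ and Frobenius norm at most $1$, so its nuclear norm is at most $r^{3/2}$. Therefore
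$$|\langle u\otimes w,E_j\rangle|\le\zeta\equiv2\omega r^{3/2}+\frac{3\beta\Lambda}{\mu\sqrt r}.$$

Summing over $j$ and maximizing over $w$ gives $\|u^\top(G-P_lG)_{\langle k\rangle}\|\le l\zeta$. Moreover, $\|u^\top(P_lG)_{\langle k\rangle}\|^2\le\|\Theta_l\|_{\rm op}$. With (12),
$$\|u^\top G_{\langle k\rangle}\|^2\le\|v_k^\top G_{\langle k\rangle}\|^2+2\omega^2+2\Lambda l\zeta .$$
Choose first $r$, and then $1/\omega$, as large enough powers of $N/\eta$. The last two terms then sum to at most $\eta$.

The final estimate is (11) with $a=b=v_k$. Only $N^{O(1)}$ estimates are used, so a union bound controls the failure probability. ∎

### A.10 Theorem 5.3

Condition on the success of all estimates. Fix an iteration and a window $k$. Put $Q=I-G^k_{\langle k\rangle}(G^k_{\langle k\rangle})^\top$ and $a=\min(0,v_k^\top Qv_k)$.

The rule for $\hat W_k$ gives $\langle Q,\hat W_k\rangle\le\beta(a+\eta)$. Proposition 5.2 and $\operatorname{tr}W^*_k\le\beta$ give $\langle Q,W_k^*\rangle\ge\beta(a-\eta)$. Hence
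$$\langle\nabla J(W),\hat W-W^*\rangle\le\lambda\beta D\eta=\epsilon/4 .$$

Let $\delta_t=J(W)-J(W^*)$ after $t$ iterations. Convexity and the bound on the second derivative give
$$\delta_{t+1}\le(1-\gamma)\delta_t+\frac{\gamma\epsilon}4+\frac{\Lambda\gamma^2}2=(1-\gamma)\delta_t+\frac{\gamma\epsilon}2 .$$
Since $\delta_0\le F(0)\le N^3$, the final gap is at most $1/(2N)+\epsilon/2\le\epsilon$. By Proposition 5.1 and Lemma 4.1, $X(W)$ is an $\epsilon$-solution.

Each iteration adds at most one term to each $W_k$, and the rank bound on these terms does not grow. Proposition 5.2 therefore applies throughout, and the total time is $N^{O(1)}$. Finally, $X(W)_y=\sum_{x\in\Omega}O_x\langle e_y,M^{-1}e_x\rangle$ can be estimated by Proposition 2.3. ∎

### A.11 Theorem 5.4

Hardness is Theorem 3.3. For membership in BQP, run Algorithm 2 and estimate $X(W)_y$ to within $0.1$.

For membership in PSPACE, fix $l$. Both $\log N$ and the dimensions of the $W_k$ are then polynomial in the bit length. The tuple $W^*$ can be approximated within $\mathcal W$ by dyadic matrices: shrink it slightly, add a small multiple of the identity, and round. The gradient of $J$ has spectral norm $N^{O(1)}$ by Proposition 5.1. Hence some $W\in\mathcal W$ whose entries have $O(\log N)$ bits satisfies $J(W)\le F^*+\epsilon$.

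Enumerate all tuples in $\mathcal W$ with this precision, and keep one that minimizes $J$. By Proposition 5.1 and Lemma 4.1, its $X(W)$ is an $\epsilon$-solution. It remains to compare values of $J$, and to compare $X(W)_y$ with $1/2$.

By (10) and Cramer's rule, these comparisons reduce to arithmetic on determinants of integer matrices of exponential size, whose entries are computable in polynomial time. Integer determinants and arithmetic need space polylogarithmic in the length of their input [30], which here is polynomial space. ∎
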